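# Forward completeness implies bounded reachable sets on $L^\infty\times\mathbb R^n$ exactly for thin families of delay kernels supported away from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear control systems on $L^\infty\times\mathbb R^n$ with finitely many discrete delays and a distributed term $\int K(s)g(x(t+s))\,ds$. Given any family of compactly supported integrable kernels, consider all systems whose kernels vanish near zero delay and are either translates of members of the family or piecewise affine. We show that forward completeness implies bounded reachability sets throughout this class if and only if the family is *thin*, a linear condition on its small translates. The same condition decides whether global asymptotic stability is always uniform in the class. Piecewise exponential polynomials and dyadic Weierstrass functions are thin, and Gaussians are not. For nonnegative exponential polynomial kernels that reach zero delay, we characterize the maps $g$ for which the implication always holds.

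## I. Introduction

A control system is forward complete (FC) when none of its trajectories ceases to exist in finite time. It has bounded reachability sets (BRS) when, in addition, bounded sets of initial conditions and inputs generate a bounded set of states over each bounded time interval. The second property enters converse Lyapunov theorems [2], characterizations of input-to-state stability [3], and the uniformity of asymptotic stability for delay systems [4]. A recent account is given in [5].

For locally Lipschitz ordinary differential equations (ODEs) with measurable inputs, the two properties coincide [2]. For delay systems the answer depends on the state space. They differ on the space of continuous functions [6], and they agree on Hölder spaces in the absence of inputs [4].

Brivadis, Chaillet, Mironchenko and Wirth [1] proved that they agree on $L^\infty\times\mathbb R^n$ when there are finitely many discrete delays, and left distributed delays open. Their proof regards the delayed values as free inputs of an ODE. A distributed term cannot be handled this way: $\dot x=-x^3\int_{-2}^{-1}x(t+s)^2ds$ is BRS, whereas $\dot x=-x^3v$ is not FC. Haimovich and Mancilla-Aguilar [7] then gave sufficient conditions on the right-hand side for systems with both kinds of delays. To our knowledge, no necessary and sufficient condition was available.

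In this paper, *we give exact conditions on a distributed term $\int K(s)g(x(t+s))\,ds$ under which FC implies BRS on $L^\infty\times\mathbb R^n$, whatever the remaining nonlinearities.*

- The implication holds if $K$ is thin and vanishes near $s=0$. It also holds for thin $K$ that is an exponential polynomial near $s=0$, provided no nonconstant linear combination of the components of $g$ attains its infimum (Theorem III.1). The case $K=0$ is the implication proved in [1].
- Thinness is necessary for the implication to hold for all systems whose kernels vanish near zero and are piecewise affine or translates of given kernels (Theorem III.2). The given kernels are only assumed integrable and compactly supported.
- The condition on $g$ is necessary for nonnegative exponential polynomial kernels that reach zero delay, if additional state variables are allowed (Theorem III.3).

The word "thin" is adapted from the work of Kingman and Robertson [8] on Lyapunov's convexity theorem. We also use the backward approximation of relaxed trajectories due to Ingalls, Sontag and Wang [9], and the Baire category method for differential inclusions [10], [11]. As in [6], our input-free counterexample stores oscillations in the initial history of an autonomous component.

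Section II presents the systems and thin kernels. Section III states and proves the main results, and Section IV treats asymptotic stability.

*Notation.* A *kernel* is a compactly supported element of $L^1(\mathbb R)$. An *exponential polynomial* is a real solution of a homogeneous linear ODE with constant coefficients. We write $1_E$ for the indicator of $E$, $\operatorname{co}$ for the convex hull, and $\rightharpoonup$ for weak-$*$ convergence in $L^\infty$. Closed balls of $L^\infty$ are weak-$*$ compact and metrizable, and $\operatorname{dist}_*$ denotes a compatible metric. We put $\sigma_\nu(s)=\operatorname{sign}\sin(\nu s)$, so that $\sigma_\nu\rightharpoonup0$.

The following fact is used throughout. If $k$ is a kernel and $d_\nu\rightharpoonup d$, then $\int k(s+\tau)d_\nu(s)ds\to\int k(s+\tau)d(s)ds$ locally uniformly in $\tau$. Indeed, these functions of $\tau$ are equicontinuous, because translation is continuous in $L^1$.

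## II. Systems with distributed delays in $L^\infty\times\mathbb R^n$

Let $0<\theta_1<\dots<\theta_p\le\theta$, where $p=0$ is allowed. Consider
$$
\begin{aligned}
\dot x(t)&=f\big(x(t),(x(t-\theta_j))_{1\le j\le p},\,y(t),\,u(t)\big),\\
y(t)&=\int_{-\theta}^0K(s)\,g(x(t+s))\,ds .
\end{aligned}\tag{TDS}
$$
Here $x(t)\in\mathbb R^n$, $u\in L^\infty_{\rm loc}(\mathbb R_+,\mathbb R^m)$, $K$ is a matrix of kernels supported in $[-\theta,0]$, and $g$ is vector valued and locally Lipschitz. The map $f$ is continuous and, on every bounded set, Lipschitz in its first three arguments uniformly in the fourth.

The state spaces are $\mathcal X^0=C^0([-\theta,0],\mathbb R^n)$ and $\mathcal X^\infty=L^\infty((-\theta,0),\mathbb R^n)\times\mathbb R^n$. An element $x_0\in\mathcal X^\infty$ is a history defined almost everywhere together with a value $x_0(0)$. Its norm is $\|x_0\|=\max(\|x_0\|_{L^\infty},|x_0(0)|)$. A solution extends $x_0$, is locally absolutely continuous for $t\ge0$, and satisfies (TDS) almost everywhere. Its state at time $t$ is $x_t=x(t+\cdot)|_{[-\theta,0]}$.

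On a short time interval, the integral form of (TDS) is a contraction on a ball of continuous functions. Hence there is a unique maximal solution. If it stays bounded on a finite interval $[0,T)$, it is Lipschitz there and can be continued.

**Definition II.1.** Let $\mathcal X$ be $\mathcal X^0$ or $\mathcal X^\infty$. The system is *FC on $\mathcal X$* if all solutions with $x_0\in\mathcal X$ exist on $\mathbb R_+$. It is *BRS on $\mathcal X$* if moreover, for each $r>0$, $|x(t)|$ is bounded over $t\in[0,r]$, $\|x_0\|\le r$ and $\|u\|_{L^\infty}\le r$.

As observed in [1], an FC system is BRS as soon as such a bound holds for every $r$ on one fixed interval $[0,\delta]$. One restarts the solution at $\delta,2\delta,\dots$ and iterates the bound.

**Lemma II.2.** *(TDS) is BRS on $\mathcal X^0$ if and only if it is BRS on $\mathcal X^\infty$.*

*Proof.* Only the direct implication needs a proof. Given $x_0\in\mathcal X^\infty$, choose $x_0^\nu\in\mathcal X^0$ with $x_0^\nu(0)=x_0(0)$, $\|x^\nu_0\|\le\|x_0\|$ and $x^\nu_0\to x_0$ a.e. Let $x^\nu$ and $x$ be the solutions for a common input. On a compact interval where $x$ exists, they are uniformly bounded. The Lipschitz bounds and Fubini's theorem give
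$$|x^\nu(t)-x(t)|\le\kappa\int_{-\theta}^t|x^\nu(s)-x(s)|\,ds$$
with $\kappa$ independent of $\nu$. By Grönwall's inequality, $x^\nu\to x$ uniformly on that interval. Thus $x$ inherits the bounds of the $x^\nu$, and in particular it exists for all times. ∎

We now introduce the condition on the kernels.

**Definition II.3 (Thin kernels).** Let $\mathcal A$ be a set of kernels. Let $k_1,\dots,k_M$ be translates of elements of $\mathcal A$, with repetitions allowed. Let $E\subset\mathbb R$ be bounded and of positive measure, and let $h_1,\dots,h_M\in L^\infty(E)$. For $d\in L^\infty(E)$ put
$$
Y_d(\tau)=\Big(\int_Ek_i(s+\tau)\,h_i(s)\,d(s)\,ds\Big)_{1\le i\le M}.\tag{1}
$$
The set $\mathcal A$ is *thin* if, for all such data, there exist $\delta>0$ and $d\ne0$ such that $Y_d=0$ on $[0,\delta]$. A kernel, or a matrix of kernels, is thin if the set of its entries is thin.

By the Hahn–Banach theorem, the condition says that for some $\delta>0$ the functions $h_ik_i(\cdot+\tau)$, $\tau\in[0,\delta]$, do not span a dense subspace of $L^1(E)$. For integers $l\ge1$ we will use the weak-$*$ compact sets
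$$\mathcal B_l=\{d\in L^\infty(E): |d|\le1,\ \operatorname{dist}_*(d,0)\ge1/l\}.$$

Call a kernel *elementary* if almost every point has a neighbourhood on which the kernel is an exponential polynomial. Piecewise exponential polynomials are elementary.

**Lemma II.4.** *A thin set $\mathcal A$ remains thin after adding all elementary kernels and all products $k1_I$, with $k\in\mathcal A$ and $I$ an interval. In particular, the elementary kernels form a thin set.*

*Proof.* Take data as in Definition II.3 for the enlarged set. Choose a density point of $E$ that is not an endpoint of any translated interval involved, and near which all elementary kernels of the list are exponential polynomials. Intersect $E$ with a small neighbourhood of this point.

For small $\tau$, each truncated kernel now acts on $E$ either as the untruncated kernel or as zero. The translates of an exponential polynomial span a finite-dimensional space, so the elementary kernels impose only a finite number $N$ of linear conditions on $d$. Apply the thinness of $\mathcal A$ on $N+1$ disjoint subsets of $E$ of positive measure. A nontrivial linear combination of the resulting functions satisfies these $N$ conditions as well. ∎

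**Proposition II.5.**

*(a) The kernels $1_I(s)\sum_{j\ge0}(\alpha_j\cos2^js+\beta_j\sin2^js)$, with $I$ a bounded interval and $\sum_j(|\alpha_j|+|\beta_j|)<\infty$, form a thin set.*

*(b) A kernel is not thin if on some open interval it equals $e^{-\beta(s-s_0)^2}$ with $\beta>0$, or $|s-s_0|^\alpha e^{\beta s}$ with $\alpha\notin\{0,1,2,\dots\}$.*

*(c) For a nondegenerate compact interval $I$, the thin kernels form a dense meagre subset of $L^1(I)$.*

So thin kernels can be nowhere differentiable and need not have a finite-dimensional realization. A truncated gamma density is thin exactly when its shape parameter is an integer.

*Proof.* (a) We adapt Zygmund's argument for lacunary series [12, Ch. V]. Shrink $E$ as in Lemma II.4, so that in particular its diameter is less than $2\pi$. Let $\Sigma=\{\pm2^j:j\ge0\}$. It suffices to show that the functions $h_i(s)e^{\mathrm i\omega s}$, $\omega\in\Sigma$, do not span a dense subspace of $L^1(E,\mathbb C)$. Indeed, the family is closed under conjugation, so it then has a real annihilator. We may replace the $h_i$ by an $L^2(E)$-orthonormal basis of their span.

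The number of representations of a nonzero integer as $\omega-\omega'$, with $\omega,\omega'\in\Sigma$, is uniformly bounded. Keep only the frequencies with $|\omega|\ge2^J$. The Gram matrix of this subfamily is the identity plus a matrix of Fourier coefficients of the functions $h_ih_{i'}1_E$ at the differences $\omega-\omega'\ne0$. These differences have modulus at least $2^J$. By Bessel's inequality, the second matrix has Hilbert–Schmidt norm at most $1/2$ for large $J$. Finite sums $\phi=\sum c_{i\omega}h_ie^{\mathrm i\omega s}$ then satisfy $\|\phi\|_{L^2}^2\ge\frac12\sum|c_{i\omega}|^2$.

The bound on representations also gives $\|\phi\|_{L^4}^2\le\kappa\sum|c_{i\omega}|^2$. Hölder's inequality yields $\|\phi\|_{L^2}\le\kappa'\|\phi\|_{L^1}$, so the closed span in $L^1$ lies in $L^2$. This remains true after restoring the finitely many discarded functions. The span is therefore not dense.

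(b) Take $M=1$, $h_1=1$, and let $E$ be a compact subinterval that avoids $s_0$. If $Y_d=0$ on $[0,\delta]$, then $d$ annihilates all derivatives of $k$. Their span is $k$ times the polynomials in $s$ in the first case, and $k$ times the polynomials in $1/(s-s_0)$ in the second. By the Weierstrass approximation theorem, $d=0$.

(c) Polynomials are thin, which gives density. Take $M=1$, $h_1=1$ and a compact interval $E$ in the interior of $I$. Let $U_l$ be the set of $k\in L^1(I)$ such that $Y_d\not\equiv0$ on $[0,1/l]$ for every $d\in\mathcal B_l$. It is open, because $\mathcal B_l$ is compact.

The set $U_l$ contains $q(s)e^{-s^2}1_I(s)$ for every polynomial $q\neq0$. Indeed, if $Y_d$ vanishes for small $\tau$, then by analyticity the corresponding convolution with $q(s)e^{-s^2}$ vanishes on $\mathbb R$, and the Fourier transform gives $d=0$. So each $U_l$ is dense. No element of $\bigcap_lU_l$ is thin. ∎

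Definition II.3 provides a single annihilator. The next lemma shows that it in fact provides an oscillating sequence of them, with a common $\delta$.

**Lemma II.6.** *Let $\mathcal A$ be thin, and take data as in Definition II.3. There exist $\delta>0$ and functions $d_\nu$ such that $Y_{d_\nu}=0$ on $[0,\delta]$, $|d_\nu|\le1$, $d_\nu\rightharpoonup0$ and $\inf_\nu\|d_\nu\|_{L^2}>0$.*

*Proof.* The sets $D_l=\{d:|d|\le1,\ Y_d=0\text{ on }[0,1/l]\}$ are closed in $L^2(E)$. Suppose that they are all compact. Give $\mathcal P=\{\rho\in L^2(E):|\rho|\le1\}$ the complete $L^2$ metric, and put
$$\mathcal P_l=\{\rho\in\mathcal P:\ \rho d\in D_l\text{ for some }d\in D_l\text{ with }\|d\|_{L^2}\ge1/l\}.$$
Each $\mathcal P_l$ is closed, since $D_l$ is compact. Apply thinness to the list in which each $k_i$ occurs twice, with weights $h_i$ and $\rho h_i$. This shows that $\mathcal P=\bigcup_l\mathcal P_l$. By Baire's theorem, some $\mathcal P_l$ has an interior point $\rho$.

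For a small $\alpha>0$, all the functions $\rho_\nu=(1-\alpha)\rho+\alpha\sigma_\nu$ belong to $\mathcal P_l$. Let $d_\nu$ be corresponding witnesses. Along a subsequence, $d_\nu\to d\ne0$ and $\rho_\nu d_\nu$ converges, both in $L^2$. Hence $\sigma_\nu d$ converges in $L^2$. This is impossible, because it tends weakly to zero and has constant nonzero norm.

Thus some $D_l$ is not compact, and it contains a sequence whose mutual $L^2$ distances are bounded below. Extract a weak-$*$ convergent subsequence and take half the differences of consecutive terms. ∎

From this we obtain a bang-bang principle in which the error vanishes as fast as we wish when $\tau\to0$.

**Lemma II.7.** *Let $\Omega\subset\mathbb R$ be bounded and measurable, $V$ a compact subset of a Euclidean space, and $\Phi:\overline\Omega\times V\to\mathbb R^N$ continuous. Let $\varphi$ be measurable with $\varphi(s)\in\operatorname{co}\Phi(s,V)$ a.e. Let $Q$ be a thin matrix of kernels with $N$ columns, and let $\varepsilon:(0,T]\to(0,\infty)$ be continuous.*

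*Then there are measurable $v_\nu:\Omega\to V$ such that $\Delta_\nu=\Phi(\cdot,v_\nu)-\varphi$ satisfies $\Delta_\nu\rightharpoonup0$ and*
$$\Big|\int_\Omega Q(s+\tau)\Delta_\nu(s)\,ds\Big|\le\varepsilon(\tau)\qquad\text{for all }\nu\text{ and all }\tau\in(0,T].$$

*Proof.* By Carathéodory's theorem and Filippov's selection lemma, $\varphi=H\lambda^0$. Here $H$ has columns $\Phi(\cdot,v^i)$, $0\le i\le N$, with $v^i:\Omega\to V$ measurable, and $\lambda^0$ is measurable with values in the standard simplex of $\mathbb R^{N+1}$.

For measurable simplex-valued $\lambda$, put $Z_\lambda(\tau)=\int_\Omega Q(s+\tau)H(s)(\lambda-\lambda^0)(s)\,ds$. Let $\Lambda$ be the set of those $\lambda$ for which $Z_\lambda/\varepsilon$ is bounded, with the metric
$$\operatorname{dist}_*(\lambda,\lambda')+\sup_{(0,T]}|Z_\lambda-Z_{\lambda'}|/\varepsilon .$$
This space is complete. Indeed, a Cauchy sequence $\lambda_\nu$ has a simplex-valued weak-$*$ limit $\lambda$, and the uniformly Cauchy functions $Z_{\lambda_\nu}/\varepsilon$ converge pointwise to $Z_\lambda/\varepsilon$. The bounded function $\Psi(\lambda)=\|\lambda\|_{L^2}^2$ is lower semicontinuous on $\Lambda$. By Baire's theorem, its points of continuity are dense.

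We claim that a point of continuity $\lambda$ takes its values among the vertices $\mathbf e_0,\dots,\mathbf e_N$ almost everywhere. Otherwise there are $i\ne i'$, $\alpha>0$ and a set $E$ of positive measure on which $\lambda_i,\lambda_{i'}\ge\alpha$. Apply Lemma II.6 on $E$ to the entries of $Q$, each weighted by the matching component of $H(\mathbf e_i-\mathbf e_{i'})$. Extend the $d_\nu$ by zero and put
$$\lambda_\nu=\lambda+\alpha d_\nu(\mathbf e_i-\mathbf e_{i'}).$$
These functions are simplex-valued. The difference $Z_{\lambda_\nu}-Z_\lambda$ vanishes on $(0,\delta]$. It tends to zero uniformly on $[\delta,T]$, where $\varepsilon$ is bounded below. Hence $\lambda_\nu\to\lambda$ in $\Lambda$. But
$$\Psi(\lambda_\nu)=\Psi(\lambda)+2\alpha^2\|d_\nu\|_{L^2}^2+o(1),$$
which contradicts continuity.

Finally, take points of continuity that converge to $\lambda^0$ and lie within distance $1$ of it. Set $v_\nu=v^i$ wherever the $\nu$-th of them equals $\mathbf e_i$. ∎

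A second condition concerns arbitrarily small delays.

**Definition II.8.** The matrix $K$ *has a gap* if it vanishes a.e. on some interval $[-\theta_0,0]$ with $\theta_0>0$. A vector-valued map $g_0$ *has no extrema* if, for each vector $\pi$, the function $\pi^\top g_0$ is constant or does not attain its infimum. The system satisfies *condition (Z)* if there are $\theta_0\in(0,\theta]$, matrices $A,B,C$ and a locally Lipschitz map $g_0$ with no extrema such that
$$K(s)g(\xi)=Ce^{As}Bg_0(\xi)\qquad\text{for a.e. }s\in[-\theta_0,0]\text{ and all }\xi\in\mathbb R^n.$$

If $K$ has a gap, then (Z) holds for every $g$. It also holds if $K$ is an exponential polynomial near $0$ and $g$ has no extrema. Examples are linear maps $g$ and componentwise strictly monotone maps such as $(\tanh\xi_i)_i$.

## III. Main results

**Theorem III.1.** *Assume that $K$ is thin and that (Z) holds. Then the following statements are equivalent:*

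*(i) (TDS) is FC on $\mathcal X^\infty$;*

*(ii) (TDS) is BRS on $\mathcal X^\infty$;*

*(iii) (TDS) is BRS on $\mathcal X^0$.*

The next two theorems show that neither thinness nor the absence of extrema can be relaxed in general. For a set $\mathcal A$ of kernels, let $\mathfrak S(\mathcal A)$ be the class of all systems (TDS), with any dimensions and delays, such that $K$ has a gap and each entry of $K$ is piecewise affine or a translate of an element of $\mathcal A$.

**Theorem III.2.** *For any set $\mathcal A$ of kernels, the following statements are equivalent:*

*(i) $\mathcal A$ is thin;*

*(ii) every system in $\mathfrak S(\mathcal A)$ that is FC on $\mathcal X^\infty$ is BRS on $\mathcal X^\infty$;*

*(iii) the same holds for the systems in $\mathfrak S(\mathcal A)$ with no input, no discrete delay, and $f,g$ of class $C^\infty$.*

**Theorem III.3.** *Let $k\not\equiv0$ be an exponential polynomial that is nonnegative on $[-\theta,0]$, and let $g_0$ be locally Lipschitz on $\mathbb R^{n_0}$. Consider all systems (TDS), of any dimension $n\ge n_0$, with*
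$$y(t)=\int_{-\theta}^0k(s)\,g_0\big(x_1(t+s),\dots,x_{n_0}(t+s)\big)\,ds .$$
*Then FC implies BRS on $\mathcal X^\infty$ for all of them if and only if $g_0$ has no extrema.*

In Theorem III.1, (ii)⇔(iii) is Lemma II.2, and (ii)⇒(i) holds by definition. Theorem III.1 and Lemma II.4 give (i)⇒(ii) in Theorem III.2 and the sufficiency in Theorem III.3. In Theorem III.2, (ii)⇒(iii) is trivial. Three implications remain.

### Proof that (i)⇒(ii) in Theorem III.1

Assume that the system is FC but not BRS on $\mathcal X^\infty$. We first find a relaxed trajectory that escapes in finite time, and then a true solution that stays close to it.

*Step 1: reduction on a short interval.* Decrease $\theta_0$ so that $\theta_0<\theta_1$ if $p\ge1$. The matrix $K^\flat=K1_{[-\theta,-\theta_0]}$ is thin by Lemma II.4. We have $y=y^\flat+Cw$, where
$$y^\flat(t)=\int K^\flat(s)g(x(t+s))\,ds,\qquad w(t)=\int_{-\theta_0}^0e^{As}Bg_0(x(t+s))\,ds .$$

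We normalize $w$ as follows. Subtracting $g_0(0)$ from $g_0$ changes $Cw$ by a constant, which we absorb into $f$. After replacing the components of $g_0$ by a basis of their span and adjusting $B$, the function $\pi^\top g_0$ attains its infimum only if $\pi=0$. After restriction to the controllable subspace, $(A,B)$ is controllable. If no component of $w$ is left, as can be arranged when $K$ has a gap, everything concerning $w$ below is void.

Let $J=(-\theta_0/2,0)$. We claim that the set
$$\mathcal W=\Big\{\int_Je^{As}Bg_0(\phi(s))\,ds:\ \phi\in L^\infty(J,\mathbb R^n)\Big\}$$
is open. We use Aumann's theorem [13]: for a bounded measurable map from an interval to the compact subsets of a Euclidean space, the set of integrals of its measurable selections is convex, and is unchanged when the values are replaced by their convex hulls. Applying it with $|\phi|\le\rho$ and letting $\rho\to\infty$ shows that $\mathcal W$ is convex.

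If the point generated by $\phi$ is not interior, it minimizes over $\mathcal W$ a linear form given by some $\pi\ne0$. Comparing with a countable dense set of values, we see that $\phi(s)$ minimizes $\pi^\top e^{As}Bg_0$ for a.e. $s\in J$. Thus $\pi^\top e^{As}B=0$ on $J$, which contradicts controllability. The claim follows.

Put $X=(x,w)$ and $v=(v_0,\dots,v_p,u)$, where $v_j(t)=x(t-\theta_j)$. Since $\dot w=-Aw+Bg_0(x)-e^{-A\theta_0}Bg_0(v_0)$, we have
$$\dot X=F(X,y^\flat,v),\tag{2}$$
where $F$ is continuous and, on bounded sets, Lipschitz in $(X,y^\flat)$ uniformly in $v$. Fix $\delta\in(0,\theta_0/2)$ with $\delta<\theta_j-\theta_{j-1}$ for $1\le j\le p$. For $t\in[0,\delta]$,
$$v_j(t)=x_0(t-\theta_j),\qquad y^\flat(t)=\int_{-\theta}^{-\theta_0/2}K^\flat(s-t)\,g(x_0(s))\,ds.\tag{3}$$
On this time interval, $x_0|_J$ therefore affects (2) only through $w(0)$.

*Step 2: an unbounded relaxed trajectory.* Since BRS fails, there are $r>0$ and data $x_0^\nu,u^\nu$ of norm at most $r$ such that $\max_{[0,\delta]}|X^\nu|\to\infty$. Let $V_0$ be the closed ball of radius $r$ in $\mathbb R^n$. Put $V=V_0^{p+1}\times\{u:|u|\le r\}$ and $G=(g,g_0)$.

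Passing to a subsequence, assume that $G(x^\nu_0)\rightharpoonup\Gamma=(\gamma,\gamma_0)$. The corresponding functions $y^\flat$ converge uniformly on $[0,\delta]$ to
$$\bar y(t)=\int_{-\theta}^{-\theta_0/2}K^\flat(s-t)\gamma(s)\,ds .$$
By a diagonal argument, we may also assume that for each integer $R>\sup_\nu|X^\nu(0)|$, the first time at which $|X^\nu|=R$ converges to some $T_R$. Since $F$ is bounded on bounded sets, $0<T_R<T_{R+1}\le\delta$. Put $T=\lim_RT_R$.

By the Arzelà–Ascoli theorem, a further subsequence of $X^\nu$ converges locally uniformly on $[0,T)$ to a locally Lipschitz function $\bar X=(\bar x,\bar w)$. We have $|\bar X(T_R)|=R$, so $\bar X$ is unbounded. Also $\bar w(0)=\int_{-\theta_0}^0e^{As}B\gamma_0(s)\,ds$.

For $t\in[0,T)$ and $v\in V$, define
$$
\begin{aligned}
\Phi(t,v)&=\big(F(\bar X(t),\bar y(t),v),\,G(v_0),\dots,G(v_p)\big),\\
\varphi(t)&=\big(\dot{\bar X}(t),\,\Gamma(t-\theta_0),\dots,\Gamma(t-\theta_p)\big).
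\end{aligned}
$$
On compact subintervals of $[0,T)$ we have $\Phi(\cdot,v^\nu)\rightharpoonup\varphi$. By Mazur's lemma, $\varphi(t)\in\operatorname{co}\Phi(t,V)$ a.e. Likewise $\Gamma(s)\in\operatorname{co}G(V_0)$ a.e.

By Aumann's theorem, $w_J=\int_Je^{As}B\gamma_0(s)\,ds$ belongs to $\mathcal W$. Fix $\eta\in(0,1/3)$ such that $\mathcal W$ contains the closed ball of radius $4\eta$ about $w_J$.

*Step 3: an ordinary history and input.* Choose a continuous function $L:[0,T)\to[1,\infty)$ such that
$$|F(X,y,v)-F(\bar X(t),\bar y(t),v)|\le L(t)\big(|X-\bar X(t)|+|y-\bar y(t)|\big)$$
whenever $v\in V$ and both distances on the right are at most $1$. Then choose a continuous $\epsilon:[0,T)\to(0,\eta]$ with
$$\int_0^T\epsilon(t)L(t)\exp\Big(\int_0^tL\Big)dt\le\eta.\tag{4}$$

The windows $[-\theta_j,-\theta_j+T)$, $0\le j\le p$, are disjoint subsets of $[-\theta,-\theta_0/2]$. Let $O$ be the rest of this interval, and take $0=t_0<t_1<\dots$ with $t_l\to T$. Apply Lemma II.7 on each of the following sets.

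- On $[t_{l-1},t_l)$, $l\ge1$, use $\Phi$, $\varphi$ and $\varepsilon(\tau)=2^{-l-1}\epsilon(T-\tau)$. The matrix $Q$ acts as $K^\flat(\cdot-\theta_j-T)$ on the block $g(v_j)$, $0\le j\le p$, and as zero on the other blocks.
- On $O$, use $G|_{V_0}$, $\Gamma$ and $\varepsilon(\tau)=\frac12\epsilon(T-\tau)$. The matrix $Q$ acts as $K^\flat(\cdot-T)$ on the block $g$ and as zero on the block $g_0$.

Select one term from each resulting sequence. This defines $v:[0,T)\to V$ and $x_0:O\to V_0$. Define $x_0$ on the windows by $x_0(t-\theta_j)=v_j(t)$. Let $u$ be the last block of $v$, extended by zero, and define $y^\flat$ by (3). Summing the estimates of Lemma II.7 at $\tau=T-t$ gives
$$|y^\flat(t)-\bar y(t)|\le\epsilon(t),\qquad t\in[0,T).\tag{5}$$

In each application the errors tend weak-$*$ to zero. By selecting terms far enough along the sequences, we can therefore also ensure that
$$\Big|\int_{-\theta_0}^{-\theta_0/2}e^{As}B\big(g_0(x_0(s))-\gamma_0(s)\big)ds\Big|\le\eta,\tag{6}$$
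and that the integral of $F(\bar X,\bar y,v)-\dot{\bar X}$ over any subinterval of $[t_{l-1},t_l)$ has norm at most $2^{-l}\min_{[0,t_l]}\epsilon$. Then the improper integral
$$\zeta(t)=-\int_t^T\big(F(\bar X,\bar y,v)-\dot{\bar X}\big)\,ds$$
converges, and $|\zeta(t)|\le\epsilon(t)$.

*Step 4: backward integration.* With these $y^\flat$ and $v$, let $X_l$ solve (2) backward from $X_l(t_l)=\bar X(t_l)+\zeta(t_l)$. The function $D=X_l-\bar X-\zeta$ satisfies $D(t_l)=0$ and
$$\dot D=F(X_l,y^\flat,v)-F(\bar X,\bar y,v).$$
As long as $|X_l-\bar X|\le1$, estimate (5) gives $|\dot D|\le L(|D|+2\epsilon)$. Grönwall's inequality and (4) then give $|D|\le2\eta$, so $|X_l-\bar X|\le3\eta<1$. Hence $X_l$ exists and obeys this bound on all of $[0,t_l]$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution $\hat X=(\hat x,\hat w)$ of (2) on $[0,T)$, with $|\hat X-\bar X|\le3\eta$. In particular, $\hat X$ is unbounded.

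*Step 5: completion of the history.* Set $x_0(0)=\hat x(0)$. By (6), the vector
$$\hat w(0)-\int_{-\theta_0}^{-\theta_0/2}e^{As}Bg_0(x_0(s))\,ds$$
is within $4\eta$ of $w_J$, so it belongs to $\mathcal W$. We can thus choose a bounded $x_0|_J$ for which $w(0)=\hat w(0)$. This choice does not alter (3).

Consider the solution of (TDS) with data $(x_0,u)$. The associated function $X$ solves the same Cauchy problem (2) as $\hat X$, so $X=\hat X$ on $[0,T)$. By FC, $X$ is bounded on this interval, which is a contradiction. ∎

### Proof that (iii)⇒(i) in Theorem III.2

Suppose that $\mathcal A$ is not thin. Then there are data $(k_i)$, $E$ and $h=(h_i)$ for which $Y_d=0$ on any interval $[0,\delta]$ forces $d=0$. This property persists when $E$ is replaced by a subset of positive measure, and when all the data are translated together.

By Lusin's theorem, we may therefore assume that $E$ is compact and that $h$ is continuous on $E$. We may also assume that $E$ and the supports of the $k_i$ lie in $[-\theta+1,-2]$ for some $\theta>3$. Put $I=[-\theta,-1]$.

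*The system.* By compactness of $\mathcal B_l$,
$$\eta_l=\inf_{d\in\mathcal B_l}\int_0^{1/l}|Y_d(\tau)|^2d\tau\in(0,+\infty].$$
Choose a smooth nondecreasing function $R:\mathbb R\to(0,\infty)$ with $R(l/2)>1/\eta_l$ for all $l\ge1$. Choose a smooth function $\psi\ge0$ on $\mathbb R\times\mathbb R\times\mathbb R^M$ whose zero set is the closed set
$$S=\{(s,0,0):s\in\mathbb R\}\cup\{(s,\sigma,\sigma h(s)):s\in E,\ \sigma=\pm1\}.$$
The state is $(a,z)$, with $a=(c,b,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^M$ and $z\in\mathbb R$. Consider
$$\dot a=-a,\qquad \dot z=-z+z^3\big(1-z^2P(t)-R(z^2)|W(t)|^2\big),\tag{7}$$
where
$$
\begin{aligned}
P(t)&=\int_I\big[(c(t+s)-s)^2+\psi(a(t+s))\big]ds+\Big(\int_Ib(t+s)^2ds-\operatorname{meas}E\Big)^2,\\
W_i(t)&=\int_Ik_i(s)\,\omega_i(t+s)\,ds .
\end{aligned}
$$
Expanding $(c-s)^2$ shows that only the kernels $k_i$, $1_I$ and $s1_I$ occur. Thus (7) is one of the systems in (iii).

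*System (7) is FC on $\mathcal X^\infty$.* The component $a$ exists for all times, and $P\geq 0$ and $W$ are continuous on $\mathbb R_+$. Suppose that $z$ escapes at a finite time $T$. Then $z$ never vanishes, and $\mu=z^{-2}$ satisfies
$$\dot\mu=2\mu-2+2P/\mu+2R(1/\mu)|W|^2.\tag{8}$$
Since $\dot\mu\ge-2$ and $\liminf_{t\to T}\mu(t)=0$, we have $\mu(t)\le2(T-t)$. Integrating (8) over $[T-1/l,T)$, for large $l$, gives
$$\int_0^{1/l}\Big(\frac{P(T-\tau)}{2\tau}+R\Big(\frac1{2\tau}\Big)|W(T-\tau)|^2\Big)d\tau\le\frac1l.\tag{9}$$

The first term forces $P(T)=0$. Hence $c(T+s)=s$ and $a(T+s)\in S$ for a.e. $s\in I$. Put $d(s)=b(T+s)$. Then $d$ and $\omega(T+\cdot)$ vanish on $I\setminus E$, while $|d|\le1$ and $\omega(T+\cdot)=dh$ on $E$. Moreover $\int_Ed^2=\operatorname{meas}E$, so $d\ne0$.

For small $\tau\ge0$ we thus have $W(T-\tau)=Y_d(\tau)$. By (9),
$$\int_0^{1/l}|Y_d|^2\le\frac1{R(l/2)}<\eta_l$$
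for all large $l$. So $d\notin\mathcal B_l$ for all large $l$, which means that $d=0$. This is a contradiction.

*System (7) is not BRS.* Now set $T=1/(4\theta)$. Take the bounded sequence of initial conditions given by $z_0\equiv T^{-1/2}$ and
$$a_0^\nu(T+s)=\big(s,\ \sigma_\nu(s)1_E(s),\ \sigma_\nu(s)h(s)1_E(s)\big),\qquad T+s\in[-\theta,0].$$
For $t\in[0,T]$ we obtain $P(t)=(\theta-1)(T-t)^2$ and $W(t)=Y_{\sigma_\nu}(T-t)$. The latter tends to zero uniformly as $\nu\to\infty$.

Fix $T'\in(0,T)$. At any time $t\le T'$ with $\mu(t)=T-t$, equation (8) gives
$$\dot\mu(t)\le2\theta T-2+2R\Big(\frac1{T-T'}\Big)\max_{[0,T]}|W|^2,$$
and the right-hand side is less than $-1$ for large $\nu$. Since $\mu(0)=T$, it follows that $\mu(t)\le T-t$ on $[0,T']$. Thus $z(T')^2\ge1/(T-T')$ for large $\nu$. Letting $T'\to T$ shows that BRS fails. ∎

### Proof of necessity in Theorem III.3

Suppose that $\pi^\top g_0$ is nonconstant and attains its infimum. Put $\chi=\pi^\top g_0-\min\pi^\top g_0$. Choose $\xi'$ with $\chi(\xi')>0$, and let $\xi$ be a zero of $\chi$ nearest to $\xi'$. Then $\chi>0$ on the segment $(\xi,\xi']$. On $\mathbb R^{n_0}\times\mathbb R\times\mathbb R$, consider
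$$\dot a=-b^2(\xi'-\xi),\qquad\dot b=u,\qquad\dot z=u^2z^2-P(t)z^3,$$
where now $P(t)=|a(t)-\xi|^2+\int_{-\theta}^0k(s)\chi(a(t+s))\,ds$. This system has the required form. The components $a$ and $b$ exist for all times, and $P$ is continuous and nonnegative.

We check that $z$ cannot escape at a time $T>0$. If $P(T)>0$, the cubic term keeps $z$ bounded near $T$. If $P(T)=0$, then $a(T)=\xi$, so
$$a(t)=\xi+(\xi'-\xi)\int_t^Tb(s)^2ds .$$
Also $\chi(a(t))=0$ for $t<T$ close to $T$, because $k>0$ a.e. Hence $b=0$, and so $u=0$ a.e., on a left neighbourhood of $T$. There $|z|$ is nonincreasing. The system is therefore FC on $\mathcal X^\infty$.

Take the constant initial condition $(\xi,0,1)$ and the inputs $\sigma_\nu$. Then $P\to0$ uniformly on $[0,1]$, so $z(t)\to1/(1-t)$ for each $t\in[0,1)$. The system is not BRS. ∎

**Remark III.4.** The same argument applies to the planar polynomial system
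$$\dot x_1=u,\qquad\dot x_2=u^2x_2^2-x_2^3\int_{-1}^0x_1(t+s)^2ds .$$
It is FC on $\mathcal X^\infty$, and BRS fails already from the constant initial condition $(0,1)$. So FC does not imply BRS on Hölder or Sobolev spaces either, once inputs and distributed delays are allowed. The case of inputs on those spaces was mentioned as open in [1].

## IV. Relations between GAS and UGAS with distributed delays

Assume now that (TDS) has no input and that the zero function is a solution.

**Definition IV.1.** The system is *globally asymptotically stable (GAS) on $\mathcal X$* if the origin is Lyapunov stable in $\mathcal X$, and every solution starting in $\mathcal X$ exists on $\mathbb R_+$ with $\|x_t\|\to0$. It is *uniformly GAS (UGAS) on $\mathcal X$* if there is a function $\beta$ of class $\mathcal{KL}$ such that $\|x_t\|\le\beta(\|x_0\|,t)$ for all $x_0\in\mathcal X$ and $t\ge0$.

**Theorem IV.2.** *If $K$ is thin and (Z) holds, the following statements are equivalent:*

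*(i) (TDS) is GAS on $\mathcal X^\infty$;*

*(ii) (TDS) is UGAS on $\mathcal X^\infty$;*

*(iii) (TDS) is UGAS on $\mathcal X^0$.*

*Moreover, (i) implies (ii) for all input-free systems in $\mathfrak S(\mathcal A)$ if and only if $\mathcal A$ is thin.*

*Proof.* Clearly (ii) implies (i).

*Proof that (i)⇒(iii).* We use [4, Theorem 1]: if $\mathcal F$ is Lipschitz on bounded subsets of $\mathcal X^0$ and $\mathcal F(0)=0$, then $\dot x=\mathcal F(x_t)$ is UGAS on $\mathcal X^0$ if and only if it is GAS and BRS there. The right-hand side of (TDS) is such a map. Statement (i) gives GAS on $\mathcal X^0$ and, by Theorem III.1, BRS on $\mathcal X^0$.

*Proof that (iii)⇒(ii).* The system is BRS on $\mathcal X^0$. The approximations $x^\nu$ from the proof of Lemma II.2 therefore converge to $x$ a.e. on $[-\theta,0]$ and locally uniformly on $\mathbb R_+$. Hence
$$\|x_t\|\le\liminf_\nu\|x^\nu_t\|\le\beta(\|x_0\|,t).$$

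*Proof of the last assertion.* Sufficiency follows from the above and Lemma II.4. If $\mathcal A$ is not thin, system (7) is FC and not BRS, so it is not UGAS. We show that it is GAS.

We have $\|a_t\|\le\|a_0\|$ and $\|a_t\|\to0$. Whenever $\|a_t\|\le1/2$,
$$P(t)\ge\int_1^3(s-\tfrac12)^2ds\ge1,$$
and consequently
$$z\dot z\le z^2(-1+z^2-z^4)\le-\tfrac34z^2 .$$
For small initial conditions this holds from $t=0$, which gives stability. For every initial condition it holds after a finite time, which together with FC gives attractivity. ∎

## V. Conclusion

For distributed delays bounded away from zero, one linear condition decides whether FC implies BRS, and whether GAS implies UGAS, throughout the class $\mathfrak S(\mathcal A)$ on $L^\infty\times\mathbb R^n$. Both implications of [1] extend to thin kernels with arbitrary locally Lipschitz nonlinearities, and both fail for every family that is not thin. When the delays reach zero, a second obstruction appears even for constant kernels. For nonnegative exponential polynomial kernels, it is exactly the presence of an extremum of the integrand.

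The necessity statements concern classes of systems. A particular right-hand side may behave well with a kernel that is not thin, so conditions on the right-hand side, such as those of [7], remain complementary to ours.

Two questions are left open. The first is whether the two auxiliary affine kernels in (7) can always be avoided. The second is which kernels, other than exponential polynomials, are admissible near zero delay when $g$ is linear.

## References

[1] L. Brivadis, A. Chaillet, A. Mironchenko, and F. Wirth. Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions. arXiv:2403.06543, 2024.

[2] Y. Lin, E. D. Sontag, and Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.*, 34, 1996.

[3] A. Mironchenko and F. Wirth. Characterizations of input-to-state stability for infinite-dimensional systems. *IEEE Trans. Automat. Control*, 63, 2018.

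[4] I. Karafyllis, P. Pepe, A. Chaillet, and Y. Wang. Is global asymptotic stability necessarily uniform for time-invariant time-delay systems? *SIAM J. Control Optim.*, 60, 2022. arXiv:2202.11298.

[5] P. Bachmann and A. Mironchenko. Lyapunov characterization of boundedness of reachability sets for infinite-dimensional systems. arXiv:2603.04190, 2026.

[6] J. L. Mancilla-Aguilar and H. Haimovich. Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems. arXiv:2308.07130, 2023.

[7] H. Haimovich and J. L. Mancilla-Aguilar. Time-delay systems with discrete and distributed delays: discontinuous initial conditions and reachability sets. Preprint.

[8] J. F. C. Kingman and A. P. Robertson. On a theorem of Lyapunov. *J. London Math. Soc.*, 43, 1968.

[9] B. Ingalls, E. D. Sontag, and Y. Wang. An infinite-time relaxation theorem for differential inclusions. *Proc. Amer. Math. Soc.*, 131, 2003. arXiv:math/0105214.

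[10] A. Cellina. On the differential inclusion $x'\in[-1,+1]$. *Atti Accad. Naz. Lincei Rend.*, 69, 1980.

[11] B. Kirchheim. *Rigidity and Geometry of Microstructures*. Lecture notes, Max Planck Institute, Leipzig, 2003.

[12] A. Zygmund. *Trigonometric Series*, vol. I. Cambridge University Press, 2nd edition, 1959.

[13] R. J. Aumann. Integrals of set-valued functions. *J. Math. Anal. Appl.*, 12, 1965.
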